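# Constrained Classification via Quantiles: The Accuracy Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often judged at one operating point, for instance by their precision at a prescribed recall. Mackey, Luo and Eban showed that such a constraint can be removed by setting the threshold to a quantile of the scores. The resulting problem is not convex, and its standard convex relaxation can misjudge the constrained error rate by a factor of $e$.

We determine how accurately the problem can be solved in polynomial time, for linear classifiers and arbitrary unknown log-concave classes. For every $\delta>0$, a polynomial-time algorithm meets small target error rates $\alpha,\beta$ whenever the rates $\alpha-\delta\alpha^2-\varepsilon$ and $\beta-\delta\beta^2-\varepsilon$ are attainable. This is the right order: in the statistical query model, the degree of the polynomial must tend to infinity as $\delta\to0$, even if the output need not be linear. For $\delta=1$, gradient ascent on the quantiles suffices. We also prove that minibatch SGD on the original nonconvex surrogate converges globally, up to a second-order change in recall.

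## 1 Introduction

A screening test may be required to detect 95% of patients while raising as few false alarms as possible. The usual way to meet such a requirement is to fit a model and then move its threshold. For a misspecified model this is not enough, because the best direction for a linear classifier depends on the operating point.

Mackey, Luo and Eban [21] proposed to train for the operating point directly. They write the threshold as a quantile of the scores, substitute an estimate of it into the loss, and run SGD. Their convergence theorem, however, applies only after the quantile is replaced by the mean of the scores below it. This makes the loss convex but changes the problem: at a target recall of 0.95, it can behave like a constraint at recall 0.98. Two questions remain. Does descent on the actual quantile find a good classifier? How close to the best classifier can any efficient method get?

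We answer both when each class has a log-concave density. The two densities are unknown and unrelated. We assume no symmetry, smoothness, margin or bound on condition numbers, and the Bayes classifier need not be linear.

There are three results. First, the gradient of the $p$-quantile obeys a sharp supergradient inequality at level $p(1-p)$, and this gives a global guarantee for the method of [21]. Second, and this is the main result, the remaining loss $p^2$ can be reduced to $\delta p^2$ in polynomial time, for every $\delta>0$ and all small $p$. In particular, balanced error $\mathrm{OPT}+\delta\,\mathrm{OPT}^2+\varepsilon$ is attainable. Third, no statistical query algorithm of fixed polynomial complexity attains $\mathrm{OPT}+o(\mathrm{OPT}^2)+\varepsilon$.

## 2 Related Work

Quantile constraints on scores appear in [7]. Rate constraints have also been handled by ramp losses [15], Lagrange multipliers [13] and implicit differentiation [17]. The global guarantees in this line of work, including [1, 21], concern convex surrogates of the rates. The convex bound of [21] is the conditional value-at-risk approximation from chance-constrained programming [24].

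The Gaussian case is classical [2]. For centrally symmetric log-concave distributions, lower quantiles are exactly concave in the weights. This is the floating body theorem of Meyer and Reisner [22], found independently by Ball; see also [6], and [18] for its use in optimization. Without symmetry, concavity fails even for a triangle [23].

A different model assumes a log-concave feature distribution and arbitrary labels. There, polynomial regression attains $\mathrm{OPT}+\varepsilon$ with an exponent that grows with $1/\varepsilon$ [16]. Fully polynomial algorithms attain $O(\mathrm{OPT})+\varepsilon$ [3, 28], and Daniely's scheme attains $(1+\delta)\mathrm{OPT}+\varepsilon$ on the sphere [11]. Our assumption on the classes is incomparable with this model and yields an excess error one order smaller.

We borrow several ideas. Proposition 1 uses Ball's convex bodies [4]. Lemma 2 is in the spirit of the critical index method [26] and of Eldan's low-complexity gradients [14]. Its proof uses random tensor contractions as in [20] and the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [5]. The last step of Lemma 1 is a version of Zheng's local-to-global bound [28, Section 7]. The lower bounds use the hidden direction method of [12].

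## 3 Quantiles of Log-Concave Scores

Let $P$ and $Q$ be distributions on $\mathbb R^d$, $d\ge2$, with log-concave densities. They describe the positive and the negative examples. A linear classifier $(w,\theta)$ has *miss rate* $P(w\cdot x\le\theta)$ and *false positive rate* $Q(w\cdot x>\theta)$. Their average is the *balanced error*. All halfspaces are closed.

**Definition 3.1.** For $w\ne0$ and $0<p<1$, the quantile $q(w,p)$ is defined by $P(w\cdot x\le q(w,p))=p$. The *section centroid* of the halfspace $\{w\cdot x\le q(w,p)\}$ is the centroid of the density of $P$ on its boundary:
$$z(w,p)=\mathbb E_P[x\mid w\cdot x=q(w,p)].$$

The section centroid is the gradient of $q$ in $w$, a fact that goes back to Dupin [23]. The next proposition limits how misleading this gradient can be.

**Proposition 1.** *Let $H$ be a halfspace with $P(H)=p\in(0,1)$, and let the halfspace $H^*$ contain the section centroid of $H$. Then*

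*(a) $P(H^*)\ge p(1-p)$.*

*If moreover $P(H^*)\le p\le1/4$, then*

*(b) $P(H^*)\ge p-16\,P(H\setminus H^*)^2$, and*

*(c) $P(H\cap H^*)\ge p/6$.*

*Proof.* Let $H^\circ\subseteq H^*$ be the translate of $H^*$ whose boundary passes through the centroid. If that boundary is $\partial H$, the claims are immediate. Otherwise project to a plane in which $H=\{y\ge0\}$ and $H^\circ=\{x\ge0\}$. The projected density $f$ is log-concave, the origin is interior to its support, and $\int xf(x,0)\,dx=0$.

By Ball's theorem ([4]; see [8, Section 2.5] for non-even $f$), the set $K$ with radial function $u\mapsto(2\int_0^\infty rf(ru)\,dr)^{1/2}$ is convex. Its areas $m_1,\dots,m_4$ in the four quadrants, in the usual order, equal their probabilities. The centroid condition says that the origin bisects the horizontal chord of $K$.

After an area-preserving scaling of the axes, $\partial K$ passes through $(\pm1,0)$, $(0,2t_1)$ and $(0,-2t_4)$ for some $t_1,t_4>0$. The inscribed triangles in the first and fourth quadrants have areas $t_1\le m_1$ and $t_4\le m_4$.

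A supporting line at $(-1,0)$ gives $K\subseteq\{x\ge-1+\lambda y\}$. By convexity, the first triangle and the part of $K$ in the second quadrant both lie in
$$\{0\le y\le2t_1(1-x),\ x\ge-1+\lambda y\}.$$
This region has area $2/(\frac1{2t_1}+\lambda)$ if the denominator is positive. So in all cases $\frac1{2t_1}+\lambda\le\frac2{t_1+m_2}$. In the same way $\frac1{2t_4}-\lambda\le\frac2{t_4+m_3}$. Adding gives
$$\frac1{t_1}+\frac1{t_4}\le\frac4{t_1+m_2}+\frac4{t_4+m_3}.\tag{1}$$

The left side is at least $4/(t_1+t_4)$. Hence $t_1+t_4\ge h(t_1+m_2,t_4+m_3)$, where $h(u,v)=uv/(u+v)$. Both partial derivatives of $h$ are at most 1, so we may increase $t_1,t_4$ to $m_1,m_4$. This gives $P(H^\circ)\ge h(p,1-p)$, which proves (a).

Applying $4/(u+v)\le1/u+1/v$ to one term of (1) at a time gives
$$\frac1{m_4}\le\frac1{m_2}+\frac4{m_3},\qquad\frac1{m_1}\le\frac4{m_2}+\frac1{m_3}.$$
Under the extra hypothesis, $m_4\le m_2\le1/4$ and $m_3\ge1/2$. The second inequality gives $m_1\ge m_2/5$, which proves (c). The first gives $p-P(H^\circ)=m_2-m_4\le8m_2^2$.

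Put $\Delta=P(H^*\setminus H^\circ)$. By (a), $\Delta\le p^2\le1/16$. Since $m_2\le P(H\setminus H^*)+\Delta$,
$$P(H^*)\ge p-16P(H\setminus H^*)^2-16\Delta^2+\Delta,$$
and (b) follows. ∎

Part (a) can be written as
$$w^*\cdot z(w,p)\ge q\big(w^*,p(1-p)\big)\quad\text{for all }w,w^*\ne0.\tag{2}$$
It is sharp for every $p$. In the triangle with vertices $0,e_1,e_2$, the chord from $0$ to $(1-p,p)$ cuts off mass $p$. Its midpoint lies in $\{x/(1-p)+y/p\le1\}$, which has mass $p(1-p)$.

By comparison, the gradient of the convex bound in [21] is the centroid of all of $H$. For an exponential tail, a halfspace through that point has mass only $p/e$.

### 3.1 Precision at a fixed recall

At recall $1-\alpha$, maximizing precision is the same as minimizing the false positive rate. Our main theorem is stated in terms of the two rates. Running time counts samples and arithmetic operations on real numbers.

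**Theorem 1.** *For every $\delta\in(0,1]$ there are constants $p_0\in(0,1/4]$ and $k$, and a randomized algorithm, with the following property. Put*
$$s(p)=\begin{cases}p-\delta p^2,&p\le p_0,\\ p-p^2,&p_0<p\le1/2.\end{cases}$$
*Given $\alpha,\beta\in(0,1/2]$, $\varepsilon>0$ and samples from log-concave $P$ and $Q$, the algorithm runs in time $d^k\,\mathrm{poly}(1/\varepsilon)$. Suppose some linear classifier has miss rate at most $s(\alpha)-\varepsilon$ and false positive rate at most $s(\beta)-\varepsilon$. Then, with probability at least $0.9$, the algorithm returns a linear classifier with miss rate at most $\alpha$ and false positive rate at most $\beta$.*

The theorem also applies when $Q$ is the whole population, since precision at a fixed recall is inversely proportional to the predicted positive rate. This covers log-concave features whose positive examples form an arbitrary convex set.

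**Corollary 1.** *Let $\mathrm{OPT}$ be the least balanced error of a linear classifier. For every $\delta>0$, balanced error $\mathrm{OPT}+\delta\,\mathrm{OPT}^2+\varepsilon$ is attainable in time $d^{O_\delta(1)}\mathrm{poly}(1/\varepsilon)$ whenever $\mathrm{OPT}$ is below a constant depending only on $\delta$.*

*Proof.* We may take $\varepsilon$ small compared with $p_0$. Run the algorithm on an $\varepsilon$-grid of pairs $(\alpha,\beta)$ and select on held-out data. On $[0,p_0]$ the slope of $s$ is at least $1/2$, so $s(p+2\delta p^2+2\varepsilon)\ge p+\varepsilon$ for small $p$. Applying this to the two optimal rates shows that some run attains $\mathrm{OPT}+4\delta\,\mathrm{OPT}^2+O(\varepsilon)$. Now rescale $\delta$ and $\varepsilon$. ∎

### 3.2 Precision at a fixed predicted positive rate

Let $\pi$ be the proportion of positives, and consider the best linear classifier with predicted positive rate $r$. If its two error rates are below $1/4$, Theorem 1 matches them up to second-order excesses $\Delta_1,\Delta_2$. Move the threshold of the output until its predicted positive rate is $r$. Lowering the threshold loses no true positives, and raising it adds no false positives. So precision falls short of the optimum by at most $\max\{\pi\Delta_1,(1-\pi)\Delta_2\}/r$.

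## 4 Optimizing the Quantile Function

We first analyze the algorithm of [21], and then modify it to obtain Theorem 1. The remaining proofs are in the Appendix.

### 4.1 Stochastic gradient descent on the nonconvex surrogate

Let $l$ be convex, nondecreasing and 1-Lipschitz. The precision-at-recall loss of [21, Eq. (7)] is
$$L_p(w)=\mathbb E_{x\sim Q}\,l\big(w\cdot x-q(w,p)\big),$$
where $q(0,p)=0$. In this subsection only $P$ must be log-concave. The distribution $Q$ needs only a finite second moment.

An SGD step draws $x\sim Q$ and $b$ points from $P$, sorted by increasing score as $x_{(1)},\dots,x_{(b)}$. At $w=0$, sort along any fixed direction. Take weights $\omega_i\ge0$ that sum to one and vanish unless $|i/b-\alpha|\le h$. This includes the point estimator, the interval estimator and truncated, normalized kernel estimators. With $\hat x=\sum_i\omega_ix_{(i)}$, the stochastic gradient is
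$$\hat g=l'(w\cdot x-w\cdot\hat x)\,(x-\hat x).$$
Put $G=(\mathbb E|x|^2)^{1/2}+(\mathbb E\max_i|x_{(i)}|^2)^{1/2}$.

**Proposition 2.** *Suppose $2h<\alpha(1-\alpha)$ and $bh^2\ge1$. Run $T$ steps of projected SGD on $\{|w|\le R\}$ from any initial point, with step size $2R/(G\sqrt T)$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,L_{\alpha+2h}(w_t)\le\min_{|w|\le R}L_{\alpha(1-\alpha)-2h}(w)+\frac{4RG}{\sqrt T}+6RG\,e^{-bh^2}.$$

For small $h$, training at recall $0.95$ therefore competes with the global minimum at recall $0.9525$. Replacing $x$ by $-x$ gives the same result for the Precision@K loss of [21, Eq. (10)], with log-concave features and arbitrary labels.

### 4.2 Gradient ascent with branching

Let $P_1=P$, let $P_2$ be the law of $-x$ for $x\sim Q$, and put $(p_1,p_2)=(\alpha,\beta)$. Write $q_j$ for the quantile function of $P_j$. A direction $w$ meets both targets at some threshold exactly when
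$$q_1(w,p_1)+q_2(w,p_2)\ge0.$$
We ascend this function using the interval estimator, whose gradient is the centroid of a thin slab.

A step can be misleading only if this centroid lies in the error region $H^*$ of the unknown good classifier. Lemma 1 below shows that, when this happens, $H^*$ is close to one of polynomially many halfspaces that we can list. We try each as a *reference*. With a correct reference, Proposition 1(b) lets us avoid misleading steps for that class from then on. So each class needs only one guess.

> **Algorithm 1: Quantile ascent with branching**
>
> **Require:** samples from $P_1,P_2$, levels $p_1,p_2$, tolerances $\rho,\tau$, step budget $T$.
>
> Whiten the data. Start from any unit vector $w$, with no references. Repeat $T$ times:
>
> 1. For $j=1,2$, use empirical quantiles to choose halfspaces $H_j'\subset H_j=\{w\cdot x\le\theta_j\}$ with $P_j(H_j)\in[p_j-2\tau,p_j-\tau]$ and $P_j(H_j')\in[p_j-4\tau,p_j-3\tau]$.
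> 2. If $\theta_1+\theta_2\ge0$, return $(w,\theta_1)$.
> 3. Branch for each $j$ that has $p_j\le p_0$ and no reference. Either continue without one, or permanently adopt as reference $R_j$ a member of the list that Lemma 1 gives for $(P_j,H_j)$.
> 4. If $R_j$ exists and the estimated mass of $H_j\setminus R_j$ is at least $3.5\rho p_j$, let $x_j$ be the centroid of $P_j$ on that set. Otherwise let $x_j$ be its centroid on the slab $H_j\setminus H_j'$.
> 5. Add an estimate of $x_1+x_2$ to $w$.

For $\delta=1$, Step 3 can be omitted, and the algorithm is plain gradient ascent. The general case rests on two lemmas.

**Lemma 1.** *For every $\rho\in(0,1/20]$ there are $\eta\in(0,\rho]$ and $k$ with the following property. Let $P$ be log-concave and let $H$ be a halfspace with $P(H)\le\eta$. Suppose the halfspace $H^*$ contains the section centroid of a halfspace $H''\subseteq H$, and*
$$P(H'')\ge\max\{(1-\eta)P(H),\,P(H^*)\}.$$
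*Given only $H$ and samples from $P$ conditioned on $H$, one can compute in time $d^k$ a list of halfspaces that, with probability $0.99$, contains an $R$ with $P(R\,\triangle\,H^*)\le\rho P(H)$.*

The reason is that such an $H^*$ forces the density to be almost constant along a family of parallel segments. This flatness is impossible if the score defining $H^*$ has an independent Gaussian part. The next lemma shows that scores without such a part can be listed. Here $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

**Lemma 2.** *For all $m\ge2$ and $\eta>0$ there is $k$ with the following property. Given an affine function $y$ and samples from a log-concave $\mu$, one can compute a list of affine functions in time $d^k$. With probability $0.99$, every affine $g$ with $\|g\|_\mu=1$ is a sum $g_0+r$ of affine functions such that:*

*(i) $g_0$ is within $\eta$ of a member of the list in $L^2(\mu)$;*

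*(ii) $r$ is orthogonal to $1$, $y$ and $g_0$ in $L^2(\mu)$;*

*(iii) for $2\le i\le m$ and all affine $g_1,\dots,g_i$ of norm at most 1, the joint cumulant of $r,g_1,\dots,g_i$ is at most $\eta$ in absolute value.*

## 5 Lower Bounds

A statistical query (SQ) algorithm of tolerance $\tau$ submits functions $\mathbb R^d\times\{\pm1\}\to[-1,1]$. For each, it receives the expectation under the equal labeled mixture of $P$ and $Q$, up to error $\tau$. Call a task *$k$-hard* if, for all large $d$, solving it with probability $2/3$ at tolerance $d^{-k}$ takes $\exp(\Omega(\sqrt d))$ queries.

**Theorem 2.** *For every integer $k\ge1$ there is $\delta>0$ such that the following task is $k$-hard for every sufficiently small $\alpha$. Given log-concave $P,Q$ for which some linear classifier has both error rates at most $\alpha-\delta\alpha^2$, find a classifier of any form with balanced error at most $\alpha$.*

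Since $\delta$ does not depend on $\alpha$, no fixed polynomial gives excess error $o(\mathrm{OPT}^2)$. A restriction to high recall is also necessary.

**Proposition 3.** *For every $c\in(0,1/2)$ and integer $k\ge1$ there is $\beta>0$ such that the following task is $k$-hard. Given centrally symmetric log-concave $P,Q$ for which some linear classifier has recall $c$ and no false positives, find a linear classifier with recall at least $c/2$ and false positive rate at most $\beta$.*

## 6 Conclusion

For log-concave classes, the computational cost of a rate constraint appears at second order in the error rate. Gradient methods on the quantile already reach that order. A polynomial search reduces the second-order term by any constant factor, and SQ algorithms cannot remove it in polynomial time.

The constants $k$ and $p_0$ in Theorem 1 come from a compactness argument and are not explicit. Finding their true dependence on $\delta$, and treating nonlinear scores, are left open.

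## References

[1] L. Adam, V. Mácha, V. Šmídl, T. Pevný. General framework for binary classification on top samples. arXiv:2002.10923.

[2] T. W. Anderson, R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.*, 1962.

[3] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[4] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.

[5] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[6] S. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 2010.

[7] S. Boyd, C. Cortes, M. Mohri, A. Radovanovic. Accuracy at the top. *NIPS*, 2012.

[8] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

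[9] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[10] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 2010.

[11] A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[13] E. Eban et al. Scalable learning of non-decomposable objectives. *AISTATS*, 2017.

[14] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.

[15] G. Goh, A. Cotter, M. Gupta, M. Friedlander. Satisfying real-world goals with dataset constraints. *NIPS*, 2016.

[16] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

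[17] A. Kumar, H. Narasimhan, A. Cotter. Implicit rate-constrained optimization of non-decomposable objectives. *ICML*, 2021.

[18] C. Lagoa, X. Li, M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 2005.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[20] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[21] A. Mackey, X. Luo, E. Eban. Constrained classification and ranking via quantiles. arXiv:1803.00067.

[22] M. Meyer, S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 1991.

[23] S. Nagy, C. Schütt, E. Werner. Data depth and floating body. arXiv:1809.10925.

[24] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 2006.

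[25] R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 1998.

[26] R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 2007.

[27] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[28] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

## A Proofs

We use the following known facts. In them, $\mu$ is log-concave and $g$ is a nonzero affine function.

- **(F1)** Affine images, convolutions and restrictions to convex sets preserve log-concavity. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. The variable $g/\|g\|_\mu$ has exponential tails with universal constants [19].
- **(F2)** A halfspace containing the centroid of $\mu$ has mass at least $1/e$ (Grünbaum's inequality; see [19]).
- **(F3)** $\mu(|g|\le t\|g\|_\mu)\le Ct$ for a universal $C$ [9].
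- **(F4)** If log-concave densities converge weakly to a law not supported on a hyperplane, they converge almost everywhere to its density [10].
- **(F5)** Suppose log-concave functions $f_n$ on $\mathbb R^2$ converge almost everywhere on some disc to a finite positive limit. Then a subsequence converges to an upper semicontinuous log-concave $f$, locally uniformly off the boundary of $\{f>0\}$. If $f$ is integrable, the subsequence eventually has a common bound $Ce^{-c|x|}$. Otherwise $f$ is nondecreasing along all lines in some direction. These are the compactness, level-boundedness and recession properties of the convex functions $-\log f_n$ and their limit [25, Chapters 3 and 7].
- **(F6)** If $\mu$ is isotropic, then $\mathrm{Var}_\mu F\le C_P\,\mathbb E_\mu|\nabla F|^2$ for smooth $F$, with $C_P$ universal [5, Theorem 1.1].

### Proof of Theorem 1

Put $\rho=\sqrt\delta/20$, take $\eta$ from Lemma 1, and set $p_0=\eta$ and $\tau=\eta\varepsilon/10$. The hypothesis implies $\varepsilon\le s(p_j)\le p_j$.

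**Margin.** Let $X_j\sim P_j$ be independent, with means $\mu_j$. By (F1), polynomially many samples give, with probability $0.99$, linear coordinates in which
$$\tfrac12I\preceq\mathbb E(X_1+X_2)(X_1+X_2)^\top\preceq2I.$$
Let $w^*$ be the unit normal of the promised classifier, and let $\sigma_j^2=\mathrm{Var}(w^*\cdot X_j)$. Define
$$\theta_j^*=q_j\big(w^*,s(p_j)-\varepsilon/2\big),\qquad H_j^*=\{w^*\cdot x\le\theta_j^*\}.$$
The hypothesis and the density bound in (F1) give $\theta_1^*+\theta_2^*\ge\frac\varepsilon2(\sigma_1+\sigma_2)$. Chebyshev's inequality gives $|\theta_j^*-w^*\cdot\mu_j|\le\sigma_j\sqrt{2/\varepsilon}$. Hence
$$\tfrac12\le\sigma_1^2+\sigma_2^2+\big(w^*\cdot(\mu_1+\mu_2)\big)^2\le C\varepsilon^{-3}(\theta_1^*+\theta_2^*)^2,$$
so $\theta_1^*+\theta_2^*\ge\gamma:=c\,\varepsilon^{3/2}$.

**Estimates.** Use fresh samples for every estimate. In Step 4, estimate masses to within $\rho p_j/2$. In Step 5, estimate $x_1+x_2$ to within $\gamma/4$. Every centroid is then taken over a set of mass at least $\tau$. Therefore $|x_j-\mu_j|\le\sqrt{2/\tau}$ and $|x_1+x_2|\le B:=5/\sqrt\tau$.

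Take $T=CB^2/\gamma^2$ with $C$ large. If the lists have size at most $N$, there are at most $(1+TN)^2$ branches. By rejection sampling and Chebyshev's inequality, $d^{O_\delta(1)}\mathrm{poly}(1/\varepsilon)$ samples make all the estimates in Steps 1, 4 and 5 accurate with probability $0.99$. On this event, any classifier returned in Step 2 meets both targets.

**A good branch.** Follow the branch in which class $j$, if $p_j\le p_0$, adopts a reference the first time its slab centroid lies in $H_j^*$, and adopts the list member closest to $H_j^*$. We claim that $x_j\notin H_j^*$ at every step of this branch. Drop the index $j$.

A slab centroid is an average of section centroids. If it lies in $H^*$, then so does the section centroid of some halfspace $H''$ with $H'\subseteq H''\subseteq H$. For such an $H''$,
$$P(H'')\ge p-4\tau\ge\max\{(1-\eta)P(H),\,P(H^*)\}.$$

If $p>p_0$, Proposition 1(a) would give $P(H^*)\ge p(1-p)-4\tau>s(p)-\varepsilon/2$, which is false. So the slab centroid never lies in $H^*$. The same argument covers all $p$ when $\delta=1$.

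If $p\le p_0$, the claim holds by definition until a reference is adopted. At that time Lemma 1 applies, so $P(R\triangle H^*)\le\rho p$ with probability $0.99$. From then on there are two cases.

- Suppose Step 4 uses the convex set $H\setminus R$. Its mass is at least $3\rho p$. If its centroid were in $H^*$, (F2) would give $P(H^*\setminus R)\ge3\rho p/e>\rho p$, a contradiction.
- Suppose Step 4 uses the slab. Then $P(H\setminus R)\le4\rho p$, so $P(H\setminus H^*)\le5\rho p$. If the slab centroid were in $H^*$, Proposition 1(b) applied to $H''$ would give $P(H^*)\ge p-4\tau-400\rho^2p^2>s(p)-\varepsilon/2$, again a contradiction.

**Termination.** We finish with the perceptron argument. The iterates are nonzero almost surely. At each step of the good branch that does not return,
$$w\cdot(x_1+x_2)\le\theta_1+\theta_2<0,\qquad w^*\cdot(x_1+x_2)\ge\gamma.$$
By induction, after $t$ such steps,
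$$-1+\tfrac34t\gamma\le w^*\cdot w\le|w|\le\sqrt{1+tB^2}+\tfrac14t\gamma.$$
This forces $t<T$. The total failure probability is at most $0.04$. ∎

### Proof of Proposition 2

Fix $w,w^*$ in the ball and put $\alpha'=\alpha(1-\alpha)-2h$. Let $U_i$ be the quantile level of $x_{(i)}$ along the sorting direction. The $U_i$ are uniform order statistics, so the probability of $E=\{\max_i|U_i-i/b|\le h\}$ does not depend on $w$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(E^c)\le2e^{-2bh^2}\le1/2$.

Given $U=(U_i)$, the mean of $x_{(i)}$ is the section centroid at level $U_i$. On $E$ we therefore have $w\cdot\hat x\le q(w,\alpha+2h)$ and, by (2), $\mathbb E[w^*\cdot\hat x\mid U]\ge q(w^*,\alpha')$.

The number $a=w\cdot x-w\cdot\hat x$ is determined by $(x,U)$. Since $l$ is convex and nondecreasing, on $E$ we get
$$\begin{aligned}\mathbb E[\hat g\cdot(w-w^*)\mid x,U]&\ge l'(a)\big(a-w^*\cdot x+q(w^*,\alpha')\big)\\&\ge l\big(w\cdot x-q(w,\alpha+2h)\big)-l\big(w^*\cdot x-q(w^*,\alpha')\big).\end{aligned}$$
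Using $\mathbb E|\hat g|^2\le G^2$ and Cauchy–Schwarz on $E^c$,
$$\mathbb E[\hat g\cdot(w-w^*)]\ge\Pr(E)\big(L_{\alpha+2h}(w)-L_{\alpha'}(w^*)\big)-3RGe^{-bh^2}.$$
Telescoping $|w_t-w^*|^2$ gives the usual bound $\frac1T\sum_t\mathbb E[\hat g_t\cdot(w_t-w^*)]\le2RG/\sqrt T$. Combine the two bounds and divide by $\Pr(E)\ge1/2$. ∎

### Proof of Lemma 1

Let $\mu$ be $P$ conditioned on $H$. Write $H=\{y\ge0\}$ and $H^*=\{g\le0\}$ with $\|g\|_\mu=1$. Apply Lemma 2, and output $\{\bar g\le0\}$ for each nonconstant $\bar g$ in its list. Let $g=g_0+r$ be the resulting decomposition.

Steps 1–3 prove the following claim: for every $\sigma_0>0$, if $m$ is large and $\eta$ is small in terms of $\sigma_0$ alone, then $\|r\|_\mu\le\sigma_0$. Suppose not. Take a sequence of counterexamples, in arbitrary dimensions, with $m\to\infty$ and $\eta\to0$. We pass to subsequences freely.

**Step 1: a Gaussian factor.** Let $Y$ be $y$ standardized under $\mu$. By (F1), the laws of $(Y,g_0,r)$ under $\mu$ converge, with all moments, to a law with exponential tails. By (ii) and (iii), every joint cumulant of the limit that involves $r$ vanishes, except for its variance $\sigma^2\ge\sigma_0^2$. So in the limit $r$ is $N(0,\sigma^2)$ and independent of $(Y,g_0)$.

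In particular the limit law of $(Y,g)$ is not supported on a line. Conditioning on $H''$ instead of $H$ gives the same limit, since the two conditional laws differ by at most $\eta$ in total variation.

**Step 2: a limit of infinite mass.** In the $n$th counterexample, write $H''=\{Y\ge y_n\}$. Let $f_n$ be the density of $(Y,g)$ under $P$, divided by $P(H'')$. By (F4) and (F5), the probability densities $f_n\mathbf 1_{Y\ge y_n}$ converge almost everywhere under a common exponential bound. Also by (F5), $f_n$ converges on the whole plane to a log-concave $f$.

Since $\int f_n=1/P(H'')\to\infty$, (F5) shows that $f$ is not integrable. This rules out $y_n\to-\infty$, and tightness bounds $y_n$ from above. So $y_n$ converges, and after shifting $Y$ we may take $y_n=0$. Then
$$\int_{Y\ge0}f=1,\qquad\int_{g\le0}f\le1,$$
where the second bound is Fatou's lemma.

The function $f$ has mass on both sides of the line $Y=0$, so this line meets the interior of its support. On the line, $f_n\to f$ except at two points at most, under the exponential bound. Hence the section centroids converge. Their limit $z$ is the centroid of $f$ on the line. It is interior to the support and lies in $\{g\le0\}$.

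**Step 3: flatness.** By (F5), $f$ is nondecreasing in some direction $v$. The halfplanes $\{Y\ge0\}$ and $\{g\le0\}$ have finite positive mass, so $v$ points strictly out of both.

Choose affine coordinates $(u,Y)$ with origin $z$ and with $u$ constant along $v$. Then $f(u,Y)$ is nonincreasing in $Y$, and $\{g\le0\}=\{Y\ge\lambda u-\nu\}$ with $\lambda\ne0$ and $\nu\ge0$. With oriented inner integrals,
$$0\ge\int_{g\le0}f-\int_{Y\ge0}f=\int\!\!\int_{\lambda u-\nu}^0f(u,Y)\,dY\,du\ge\int(\nu-\lambda u)f(u,0)\,du=\nu\int f(u,0)\,du.$$
So $\nu=0$ and equality holds throughout. Thus $f(u,Y)=f(u,0)$ almost everywhere on $\{0<Y<\lambda u\}$.

By Step 1, for almost every $Y>0$ the function $f(\cdot,Y)$ is a Gaussian convolution, and hence real analytic. For almost all $Y_1,Y_2>0$, the functions $f(\cdot,Y_1)$ and $f(\cdot,Y_2)$ agree almost everywhere on a half-line, so they are equal. The marginal density of $Y$ is then constant on $(0,\infty)$. This contradicts $\int_{Y\ge0}f=1$ and proves the claim.

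**Step 4: from norms to probabilities.** Write $\|\cdot\|_A$ for the $L^2$ norm under $P$ conditioned on a halfspace $A$. Fact (F3) has two consequences.

- *Comparison.* If $P(A\cap A')\ge\frac17\max\{P(A),P(A')\}$, then $\|\cdot\|_A$ and $\|\cdot\|_{A'}$ agree on affine functions up to a universal factor. Indeed, an affine $\phi$ satisfies $|\phi|\ge c\|\phi\|_A$ on at least half of the mass of $A\cap A'$, and likewise for $A'$.
- *Stability.* If $A=\{\phi\le0\}$ and $\|\phi-\phi'\|_A\le\xi\|\phi\|_A$ with $\xi\le1$, then $P(A\cap\{\phi'>0\})\le C\sqrt\xi\,P(A)$. Indeed, on that set either $|\phi|\le\sqrt\xi\|\phi\|_A$ or $|\phi-\phi'|\ge\sqrt\xi\|\phi\|_A$.

Take $\eta\le\min\{\sigma_0,\rho\}$. By the claim, some list member $\bar g$ has $\|g-\bar g\|_H\le2\sigma_0$. Proposition 1(c) gives $P(H\cap H^*)\ge P(H'')/6\ge P(H)/7$. By comparison, $\|g-\bar g\|_{H^*}\le C\sigma_0\|g\|_{H^*}$.

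Put $A_t=\{g+t(\bar g-g)\le0\}$ for $t\in[0,1]$. Stability gives $P(H^*\setminus A_t)\le C\sqrt{\sigma_0}\,P(H^*)$. Take $\sigma_0$ small. As long as $P(A_t)\le2P(H^*)$, comparison applies to $A_t$ and $H^*$. Stability on $A_t$ then gives
$$P(A_t\setminus H^*)\le C\sqrt{\sigma_0}\,P(H^*),$$
and so $P(A_t)\le\frac32P(H^*)$. Since $P(A_t)$ is continuous in $t$, these bounds persist up to $t=1$. Choosing $\sigma_0$ to be a small multiple of $\rho^2$ gives $P(A_1\triangle H^*)\le\rho P(H)$. ∎

### Proof of Lemma 2

Constants here may depend on $m$ and $\eta$, but not on $d$. Work in coordinates where $X\sim\mu$ is isotropic. Let $\Lambda(t)=\log\mathbb Ee^{t\cdot X}$, and let $\kappa_n=\nabla^n\Lambda(0)$ be the cumulant tensors.

**Step 1: two bounds on cumulants.** For a symmetric tensor $S$ of order $n$, define the Appell polynomial
$$A_S(x)=\big\langle S,\nabla_t^n e^{t\cdot x-\Lambda(t)}\big\rangle\big|_{t=0}.$$
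For $n\ge1$ we have $\mathbb EA_S=0$ and $\partial_aA_S=nA_{S(e_a,\cdot)}$. Iterating (F6) gives $\mathbb EA_S^2\le C_P^n(n!)^2\|S\|_F^2$. So for every polynomial $\phi$, the $n$th derivative at $0$ of $t\mapsto\mathbb E[\phi(X)e^{t\cdot X-\Lambda(t)}]$ has Frobenius norm at most $C_n\sqrt{\mathrm{Var}\,\phi}$.

We deduce that, for $n\ge1$, vectors $v$ and symmetric matrices $B$,
$$\|\kappa_{n+1}(v,\cdot)\|_F\le C_n|v|,\qquad\|\kappa_{n+2}(B,\cdot)\|_F\le C_n'\|B\|_F.\tag{3}$$
For the first bound take $\phi=v\cdot x$, whose tilted mean is $v\cdot\nabla\Lambda(t)$.

For the second take $\phi=x^\top Bx$. Its variance is at most $4C_P\|B\|_F^2$, and its tilted mean is $\langle B,\nabla^2\Lambda\rangle+\nabla\Lambda^\top B\nabla\Lambda$. The $n$th derivative of the last term at $0$ is a sum of $2^n$ rearrangements of matrices $F_j^\top BF_{n-j}$, where $F_j$ is $\kappa_{j+1}$ written as a $d\times d^j$ matrix. We have $F_0=0$, and the first bound controls $\|F_j\|_{\rm op}$ for $j\ge1$. So each term has Frobenius norm $O(\|B\|_F)$, which proves (3).

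**Step 2: small Gaussian width.** For $2\le i\le m$, let
$$K_i=\mathrm{conv}\{\kappa_{i+1}(\cdot,v,S):|v|\le1,\ \|S\|_F\le1\}\subset\mathbb R^d,$$
where $S$ has order $i-1$. By (3), $K_i$ lies in a ball of constant radius.

Let $M_a$ be $\kappa_{i+1}(e_a,\cdot)$ written as a $d\times d^{i-1}$ matrix. The two bounds in (3) say that $\sum_aM_aM_a^\top$ and $\sum_aM_a^\top M_a$ have operator norm at most a constant $V$. For a standard Gaussian vector $Z$, the matrix Gaussian series inequality [27, Theorem 4.1.1] gives
$$\mathbb E\sup_{z\in K_i}Z\cdot z=\mathbb E\Big\|\sum_aZ_aM_a\Big\|_{\rm op}\le\sqrt{2V\log(d+d^{i-1})}=:W.$$

**Step 3: computing a net.** Let $\Pi$ be Euclidean projection onto $K_i$. Since $K_i$ is a linear image of a nuclear norm ball, $\Pi$ can be approximated by convex programming in polynomial time. Put $\xi=\eta/10$ and $\sigma=\xi^2/(2W)$.

Fix $z\in K_i$ and let $\hat z=\Pi(z+\sigma Z)$. The projection inequality gives $|\hat z-z|^2\le\sigma Z\cdot(\hat z-z)$. Thus $\mathbb E|\hat z-z|^2\le\sigma W$, and $|\hat z-z|\le\xi$ with probability at least $1/2$. Shifting the Gaussian and applying Cauchy–Schwarz,
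$$\Pr\big(|\Pi(\sigma Z)-z|\le\xi\big)\ge\tfrac14e^{-|z|^2/\sigma^2}\ge d^{-O(1)}.$$
These events are disjoint for points $z$ more than $2\xi$ apart. So a maximal set of such points has size $d^{O(1)}$, and $d^{O(1)}$ independent copies of $\Pi(\sigma Z)$ form a $3\xi$-net of $K_i$ with probability at least $1-0.001/m$.

The algorithm uses empirical whitening and empirical cumulants. By (F1) and Chebyshev's inequality, polynomially many samples give both to any inverse polynomial accuracy, with probability $0.999$. At sufficient accuracy, (3) holds for the estimates with the constants increased by 1, and all approximation errors together add at most $2\xi$ to the radius of the net. We obtain an $\eta/2$-net $\mathcal N$ of $\bigcup_iK_i$, of polynomial size and bounded radius.

**Step 4: the decomposition.** Start with $U=\mathrm{span}\{1,y\}\subset L^2(\mu)$. Let $g_0$ be the orthogonal projection of $g$ onto $U$, and write $r=g-g_0=v\cdot x$, so that $|v|\le1$.

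If $|v\cdot z|>\eta$ for some $z\in\bigcup_iK_i$, then $|v\cdot z'|\ge\eta/2$ for some $z'\in\mathcal N$. Add the function $z'\cdot x$ to $U$ and repeat. Each round lowers $\|r\|_\mu^2$ by at least $\eta^2/(4|z'|^2)$, so there are at most $J=O(1)$ rounds.

At the end, (ii) holds by construction. Each cumulant in (iii) equals $v\cdot z$ for some $z\in K_i$, so (iii) holds too. For (i), list an $\eta$-net of the unit ball of every space spanned by $1$, $y$ and at most $J$ functions $z'\cdot x$ with $z'\in\mathcal N$. This takes time $d^{O(1)}$. ∎

### Proof of Theorem 2

Put $m=8k$. Constants here may depend on $m$, but not on $d$ or on the small parameter $t$ below.

**A bounded imitation of the Gaussian.** Let $\varphi$ be the standard normal density. Choose $\chi_0,\dots,\chi_m\in C_c^\infty(-1,1)$ with $\int s^i\chi_j(s)\,ds=\mathbf 1_{i=j}$ for $0\le i,j\le m$. Let $A$ be $\varphi\mathbf 1_{[-L,L]}$ plus the even part of $\sum_j\chi_j\int_{|s|>L}s^j\varphi(s)\,ds$.

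Then $A$ is even and has the Gaussian moments up to order $m$. The correction tends to zero in $C^2$ as $L\to\infty$. Fix $L>1$ so large that $A>0$ and $(-\log A)''\ge1/2$ on $(-L,L)$.

**The null instance.** Let $V(y)=y^2/(2t)$ for $|y|\le t$, $V(y)=y-t/2$ for $y>t$, and $V(y)=\infty$ for $y<-t$. This function is convex. Let $C_te^{-V}$ be the corresponding density, so that $C_t\to1$ as $t\to0$.

Let $P_0$ be its product with $N(0,I_{d-1})$, and let $Q_0$ be the reflection of $P_0$ through the origin. The two densities agree on the strip $|y|\le t$. Hence every classifier has balanced error at least
$$a_t=C_t\int_{-t}^0e^{-V}\sim t.$$

**The planted instances.** Take $\zeta\ge0$ in $C_c^\infty((-1,1)^2)$ with $\zeta(0,0)>0$, and put
$$\psi(u,s)=-\partial_s^{m+1}\Big[\frac{(s+Lu)^m}{m!}\,\zeta(u,s)\Big].$$
For each $u$, the moments of $\psi(u,\cdot)$ vanish up to order $m$. Also
$$\iint_{s\le-Lu}\psi=-\int\zeta(u,-Lu)\,du=:-c_1<0.$$

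Write $x=(y,z)$, and let $v\in\mathbb R^{d-1}$ be a unit vector. Under $P_v$, the pair $(y,s)=(y,v\cdot z)$ has density
$$C_t\big[e^{-V(y)}A(s)+c_0t\,\psi(y/t,s)\big],$$
and the remaining coordinates are independent standard Gaussians. Let $Q_v$ be the reflection of $P_v$ through the origin.

For a small constant $c_0$, this is a log-concave density. It suffices to check this on the square $|u|,|s|<1$, where $u=y/t$. There its negative logarithm is, up to a constant,
$$\tfrac12tu^2-\log A(s)-\log\big(1+c_0t\,e^{tu^2/2}\psi(u,s)/A(s)\big).$$
For $t\le1/2$, the first two terms have Hessian at least $tI$ in $(u,s)$. The last has Hessian of norm $O(c_0t)$.

Consider the classifier $y/t+s/L>0$. For $|s|\le L$, its boundary stays in the strip $|y|\le t$, where $V$ is even. Since $A$ is also even, the unperturbed density contributes exactly $a_t$ to the miss rate. The perturbation contributes $-C_tc_0c_1t^2$. By reflection, both error rates equal $a_t-C_tc_0c_1t^2$.

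Put $\alpha=a_t-\frac12C_tc_0c_1t^2$. This is continuous in $t$ and asymptotic to $t$, so it takes all small positive values. For small $t$, both error rates are at most $\alpha-\delta\alpha^2$ with $\delta=c_0c_1/4$.

**Indistinguishability.** Let $1+D_v$ be the likelihood ratio of the planted labeled mixture to the null one. Then $|D_v|\le M$ for a constant $M$. Given the label and $y$, $D_v$ is a function of $v\cdot z$ that is orthogonal under the Gaussian to all polynomials of degree at most $m$. Expanding in Hermite polynomials gives
$$|\mathbb E_0D_vD_{v'}|\le M^2|v\cdot v'|^{m+1}.$$

Choose $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value; random vectors will do. Suppose that the expectation of a query exceeds its null value by more than $d^{-k}$ for $n$ of them. Summing over these vectors and applying Cauchy–Schwarz,
$$n^2d^{-2k}\le\mathbb E_0\Big(\sum_vD_v\Big)^2\le nM^2+n^2M^2d^{-2k-1/4}.$$
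So $n\le2M^2d^{2k}$ for large $d$. The same bound holds for deviations of the other sign.

Fix the randomness of an algorithm that makes at most $N$ queries, and answer each query by its null value. Count the error indicator of its output as one more query. For all but $4M^2d^{2k}(N+1)$ of the vectors, the answers are legal and the output has balanced error at least $a_t-d^{-k}$, which exceeds $\alpha$ for large $d$. Success with probability $2/3$ for a uniformly chosen $v$ therefore requires $N=\exp(\Omega(\sqrt d))$. ∎

### Proof of Proposition 3

Take $A$ and $L$ as above, and let $\Phi$ be the standard normal distribution function. Let $P=N(0,\sigma^2I)$ with $\sigma=L/\Phi^{-1}(1-c)$. Let $Q_v$ have density $A$ along $v$ and be independently standard Gaussian on $v^\perp$. The classifier $v\cdot x>L$ has recall $c$ and no false positives.

A linear classifier with $|w|=1$ and recall at least $c/2$ has $\theta\le\sigma\Phi^{-1}(1-c/2)$. Under $Q_0=N(0,I)$, its false positive rate is therefore at least
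$$2\beta:=1-\Phi\big(\sigma\Phi^{-1}(1-c/2)\big)>0.$$
Apply the indistinguishability argument with null instance $(P,Q_0)$. It shows that, with fewer than $\exp(\Omega(\sqrt d))$ queries, an output with the required recall has false positive rate at least $2\beta-2d^{-k}>\beta$ for most $v$. ∎
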